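# A 10/3 Convergence Exponent, Counted in Matrix–Vector Products, for Variable Center Bregman Operator Splitting on Real Total Variation Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hager, Yashtini, and Zhang proved an $\mathcal O(1/k)$ ergodic rate for the variable stepsize Bregman operator splitting algorithm applied to $\phi(Bu)+\frac12\|Au-f\|^2$. Here $k$ is proportional to the number of products with $A$ and $A^\top$. We study a modified algorithm whose proximal center is a centroid. For Lipschitz convex $\phi$, given bounds on $\|A\|$ and on the norm of a solution, its error is controlled by the Gaussian size of a Bregman neighborhood of the solution. Consider isotropic total variation on real periodic planar images with $N$ pixels, with a fixed weight at most 1 and $\|A\|,\|f\|\le1$. For every $\zeta>0$, the error after $k\le N$ products is $\mathcal O(k^{-10/3+\zeta})$, up to a power of $\log N$. For small weights, no deterministic method has a larger exponent, and for anisotropic total variation none has an exponent above 3. The centroid computations do not involve $A$ and are not counted.

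**Key words.** convex optimization, Bregman operator splitting, total variation, ergodic convergence, oracle complexity

**AMS subject classifications.** 65K10, 90C25, 90C60

## 1. Introduction

We ask how many products with $A$ or $A^\top$ are needed to solve

$$\min_{u\in\mathbb R^N}F(u):=\phi(Bu)+H(u),\qquad H(u)=\tfrac12\|Au-f\|^2, \tag{1.1}$$

where $\phi$ is convex and real-valued. In imaging, $A$ is large and dense, and these products are the expensive operation. The main example is isotropic total variation regularization of a periodic $n\times n$ image, with $N=n^2$:

$$\phi(Bu)=\alpha\|u\|_{TV}=\alpha\sum_x|\nabla u(x)|. \tag{1.2}$$

Here $\nabla u(x)$ is the vector of the two forward differences at pixel $x$. Since $N$ products reveal $A$, a useful bound can depend on $N$ only weakly. In two dimensions $\|u\|$ and $\|u\|_{TV}$ scale alike under grid refinement, so we keep $\alpha$ fixed.

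Bregman operator splitting (BOS) [21] introduces $w=Bu$, linearizes $H$, and alternately updates $u$, $w$, and a multiplier. The variable stepsize version BOSVS [3] selects the proximal parameter by a line search. Hager, Yashtini, and Zhang [5, Thm. 5.2] proved that its ergodic means have objective error $\mathcal O(1/k)$.

Ouyang, Chen, Lan, and Pasiliao [16] improved the part of the error due to $H$ to $\mathcal O(1/k^2)$. The sliding method of Lan and Ouyang [8] makes the whole error $\mathcal O(1/k^2)$ after $k$ products. This is optimal if only $\|u^*\|$ is constrained [14].

More recently, Ouyang [15] obtained $\mathcal O(1/k^3)$ for quadratics on an $\ell_1$ ball. Loginov et al. [10] and Martínez-Rubio et al. [12] treat general smooth functions, up to logarithms; see also [1]. Total variation bounds the $\ell_1$ norm of the nonconstant Haar coefficients up to a logarithm [4], so this line of work points to the exponent 3 for (1.2).

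We show that the correct exponent is $10/3$. For real images, fixed $0<\alpha\le1$, and $\|A\|,\|f\|\le1$, Theorem 5.2 gives

$$F(\hat u)-F^*\le C(\log N)^C\,k^{-10/3+\zeta},\qquad C=C(\alpha,\zeta),$$

after $k\le N$ products, for any $\zeta>0$. Theorem 6.2 shows that, for small $\alpha$, no deterministic method has a larger exponent. It also shows that 3 cannot be exceeded for anisotropic total variation. The gain therefore cannot follow from a bound on $\|u^*\|_{TV}$ alone.

The algorithm, BOS with a variable center (BOSVC), applies to every Lipschitz convex $\phi$. It retains the $\mathcal O(1/\varepsilon)$ count of splitting steps for accuracy $\varepsilon$ (Theorem 5.1). It differs from BOSVS: it needs a priori norm bounds, and it computes centroids of log-concave measures, which we take to be exact. We make no claim about running time.

Exploiting the shape of a feasible set through central points is the idea behind [10, 12]. Our acceptance test follows accelerated level methods [7], and the cuts are those of the classical center of gravity method. We apply these ideas to the set of points at small Bregman distance from the solution. The main new ingredient is Proposition 4.1, which shows that for (1.2) this set is much smaller than a total variation ball. In the continuum, square integrable subgradients are known to constrain level lines [2]. The discrete functional (1.2) has no coarea formula, so we use difference quotients and an excess decay argument in the spirit of De Giorgi.

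Section 2 collects Gaussian inequalities, and section 3 states the algorithm. Section 4 develops the geometry of total variation. The convergence theorems are in section 5 and the lower bounds in section 6.

**Notation.** Spaces are real; complex spaces in (1.1) are identified with real ones of twice the dimension. Both $\|\cdot\|$ and $|\cdot|$ are Euclidean norms, the latter used for pointwise values. The optimal value is $F^*$. The letters $c,C$ denote positive constants, absolute unless stated otherwise. A standard Gaussian vector is denoted $\xi$, or $\xi_E$ if it lies in a subspace $E$.

## 2. Some Gaussian inequalities

The Wills functional of a compact convex set $K\subset\mathbb R^N$ is

$$\mathcal W(K)=(2\pi)^{-N/2}\int e^{-\operatorname{dist}(x,K)^2/2}\,dx.$$

It is translation invariant and increasing under inclusion, so $\mathcal W(tK)\le \mathcal W(K)$ for $0<t\le1$. See [13] for its role as a complexity measure. We use four known facts.

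- **(G1)** For an integrable log-concave density, a halfspace bounded by a hyperplane through the centroid has at most the fraction $1-1/e$ of the mass [11].
- **(G2)** The Gaussian measure of an intersection of symmetric slabs is at least the product of their measures [19].
- **(G3)** $\log\mathcal W(K)\le\mathbb E\max_{u\in K}\langle\xi,u\rangle$ [20].
- **(G4)** For any norm $\|\cdot\|_\circ$ on $\mathbb R^N$ and measurable $v$ with $\|v\|_\circ\le1$, the matrix $Y=\mathbb E[v(\xi)\xi^\top]$ satisfies $(\mathbb E\|Y\xi\|_\circ^2)^{1/2}\le C\log(N+1)$ [17, Ch. 2].

If $K$ has interior points, let $\|\cdot\|_K$ be the norm with unit ball $K-K$, and define

$$\sigma_j(K)=\max_{\dim E=j}\big(\mathbb E\|\xi_E\|_K^2\big)^{-1/2}.$$

The next proof adapts the determinant maximization of Lewis [9].

**Proposition 2.1.** *For $\sigma>0$,*

$$\log\mathcal W(K/\sigma)\le C\log(N+1)\sum_{j=1}^N\log\big(1+\sigma_j(K)/\sigma\big).$$

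*Proof.* Maximize $|\det(\sigma I+X)|$ over the matrices with $\mathbb E\|X\xi\|_K^2\le1$. Replacing $X$ by $(XX^\top)^{1/2}$ preserves the constraint and, by Weyl's inequalities, does not decrease the objective. So we may take $X$ positive semidefinite, with eigenvalues $s_1\ge\dots\ge s_N$.

If $E$ is spanned by the first $j$ eigenvectors, then $X\xi$ is distributed as $s_j\xi_E$ plus an independent centered vector. Jensen's inequality gives $s_j\le\sigma_j(K)$.

Put $T=(\sigma I+X)^{-1}$. By optimality, every feasible $Y$ satisfies

$$\operatorname{tr}(TY)\le\operatorname{tr}(TX)\le\Sigma:=\sum_j\log(1+s_j/\sigma).$$

Let $v(\xi)$ maximize $\langle\xi,Tv\rangle$ over $K-K$. By (G3) and (G4),

$$\log\mathcal W(TK)\le\operatorname{tr}\big(T\,\mathbb E[v\xi^\top]\big)\le C\log(N+1)\,\Sigma.$$

Since $\|T\|\le1/\sigma$, a change of variables gives $\mathcal W(K/\sigma)\le e^{\Sigma}\,\mathcal W(TK)$. □

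## 3. BOSVC

Assume that $\|A\|\le1$, which can be arranged by scaling $F$. Assume also that $\phi$ is $G$-Lipschitz with $G>0$, and that (1.1) has a solution with $\|u^*\|\le D$.

A *splitting step* consists of one proximal evaluation of $\phi$, boundedly many products with $B$ and $B^\top$, and at most one solve with a matrix $\delta I+\rho B^\top B$. The method of [8] reaches error $\varepsilon$ with $\mathcal O(1+D/\sqrt\varepsilon)$ products with $A,A^\top$ and $\mathcal O(1+D/\sqrt\varepsilon+GD\|B\|/\varepsilon)$ splitting steps.

---

**Algorithm 1 (BOSVC).** Parameters: an integer $k\ge1$ and $\varepsilon>0$.

**Start.** Use [8] to find $\hat u$ with error at most $\max\{\varepsilon,D^2/k^2\}$. If $\varepsilon\ge D^2/k^2$, return $\hat u$. Otherwise fix

$$K=\{u:\ \|u\|\le D,\ \ \phi(Bu)+\langle\nabla H(\hat u),u-\hat u\rangle\le\phi(B\hat u)\}.$$

For $\Delta=2^i\varepsilon$, with $i$ decreasing from $\lfloor\log_2(D^2/(k^2\varepsilon))\rfloor$ to $0$, run the following cycle eight times. Then return $\hat u$.

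**Cycle.** Set

$$\delta=\frac1k,\qquad m=1+\Big\lfloor\frac{GD\|B\|}{k\Delta}\Big\rfloor,\qquad \rho=\frac{2G^2}{mk\Delta},\qquad \|(u,w)\|_*^2=\delta\|u\|^2+\frac\rho m\|w\|^2.$$

Let $\mathbf u=\hat u$, $b=0$, $t=k$, and let $\mathcal P$ be the whole $(u,w)$-space. Repeat Steps 1–5 at most $14k$ times.

**Step 1.** Let $x^c=(u^c,w^c)$ be the centroid of $\mathcal P$ for the density

$$\exp\Big(-\frac2\Delta\Big[\delta\operatorname{dist}(u,K)^2+\frac\rho m\|w\|^2\Big]\Big).$$

Put $y=(t\mathbf u+u^c)/(t+1)$.

**Step 2.** With $v_0=w^c$ and $b_0=b$, compute for $i=1,\dots,m$

$$\begin{aligned}
w_i&=\arg\min_w\ \phi(w)+\tfrac\rho2\|w-v_{i-1}+\rho^{-1}b_{i-1}\|^2,\\
u_i&=\arg\min_u\ \delta\|u-u^c+\delta^{-1}\nabla H(y)\|^2+\rho\|w_i-Bu+\rho^{-1}b_{i-1}\|^2,\\
v_i&=Bu_i,\qquad b_i=b_{i-1}-\rho(v_i-w_i).
\end{aligned}$$

Let $\bar u,\bar w$ be the means of the $u_i,w_i$, and put $x^+=(\bar u,v_m)$.

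**Step 3.** Evaluate

$$V=\phi(\bar w)+H(y)+\langle\nabla H(y),\bar u-y\rangle+\frac\delta2\|\bar u-u^c\|^2+\frac{\|b_m\|^2-\|b_0\|^2}{2\rho m}.$$

**Step 4.** If $V\le F(\hat u)-\Delta/2$, *accept*: set $\mathbf u\leftarrow(t\mathbf u+\bar u)/(t+1)$, $b\leftarrow b_m$, and $t\leftarrow t+1$. If now $t=2k$, replace $\hat u$ by $\mathbf u$ and end the cycle.

**Step 5.** If the test fails, *reject*: intersect $\mathcal P$ with $\{x:\langle x^+-x^c,x-x^c\rangle_*\ge0\}$.

---

Step 2 consists of BOS iterations, and $\mathbf u$ is an ergodic mean. Each pass through Steps 1–5 uses one product with $A$ and one with $A^\top$. Convexity of $H$ gives $u^*\in K$.

**Lemma 3.1.** *For every $u$, with $x=(u,Bu)$,*

$$V-F(u)\le\langle x^+-x^c,x-x^c\rangle_*-\tfrac12\|x^+-x^c\|_*^2.$$

*Proof.* The optimality conditions in Step 2 are

$$-b_i-\rho(v_i-v_{i-1})\in\partial\phi(w_i),\qquad \nabla H(y)=B^\top b_i-\delta(u_i-u^c).$$

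Hence $\phi(Bu)-\phi(w_i)+\langle\nabla H(y),u-u_i\rangle$ is at least

$$\langle b_i,w_i-v_i\rangle-\rho\langle v_i-v_{i-1},Bu-w_i\rangle-\delta\langle u_i-u^c,u-u_i\rangle.$$

Expanding squares, this equals

$$\begin{aligned}
&\frac{\|b_i\|^2-\|b_{i-1}\|^2}{2\rho}+\frac\rho2\big(\|Bu-v_i\|^2-\|Bu-v_{i-1}\|^2+\|w_i-v_{i-1}\|^2\big)\\
&\qquad+\frac\delta2\big(\|u-u_i\|^2-\|u-u^c\|^2+\|u_i-u^c\|^2\big).
\end{aligned}$$

Drop $\|w_i-v_{i-1}\|^2$ and average over $i$. By convexity of $\phi$, $H$, and the squared norm, $V-F(u)\le\frac12\|x-x^c\|_*^2-\frac12\|x-x^+\|_*^2$. This is the assertion. □

**Lemma 3.2.** *A cycle with $k$ acceptances decreases $F(\hat u)$ by at least $\Delta/8$.*

*Proof.* Update $\mathbf w$ from $\bar w$ as $\mathbf u$ is updated from $\bar u$, starting at $B\hat u$. At an acceptance, the new mean $\mathbf u^+$ satisfies $\mathbf u^+-y=(\bar u-u^c)/(t+1)$. Since $\|A\|^2/(t+1)\le\delta$, expansion of $H$ at $y$ gives

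$$(t+1)H(\mathbf u^+)\le tH(\mathbf u)+H(y)+\langle\nabla H(y),\bar u-y\rangle+\tfrac\delta2\|\bar u-u^c\|^2.$$

Thus $t[H(\mathbf u)+\phi(\mathbf w)]+\|b\|^2/(2\rho m)$ increases by at most $V$. Also $t(\mathbf w-B\mathbf u)=b/(\rho m)$ throughout the cycle. At $t=2k$, therefore,

$$2kF(\mathbf u)\le 2kF(\hat u)-\frac{k\Delta}2+\frac{2G\|b\|-\|b\|^2}{2\rho m}\le2kF(\hat u)-\frac{k\Delta}4.\qquad\square$$

**Lemma 3.3.** *If $F(\hat u)-F^*\ge\Delta$ and $\log\mathcal W(2K/\sqrt{k\Delta})\le k$, then the cycle has $k$ acceptances.*

*Proof.* Let $x^*=(u^*,Bu^*)$. At a rejection, Lemma 3.1 gives

$$\langle x^+-x^c,x^*-x^c\rangle_*>\tfrac\Delta2+\tfrac12\|x^+-x^c\|_*^2\ge\sqrt\Delta\,\|x^+-x^c\|_*.$$

Rescale the two blocks so that $2\|\cdot\|_*/\sqrt\Delta$ is Euclidean, and write $x^*=(x',x'')$ in these coordinates. Then $x^*$ satisfies every cut with margin 2, and $\|x''\|^2\le8k$ by the choice of $m$.

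With the Gaussian normalization, the density in Step 1 has total mass at most $e^k$. It dominates the standard Gaussian density centered at $(x',0)$.

After $r$ rejections, $\mathcal P\supset x^*+Z$, where $Z$ is an intersection of $r$ symmetric slabs of half-width 2. By (G2) and the symmetry of $Z$, the mass of $\mathcal P$ is at least $e^{-\|x''\|^2/2}(0.95)^r$. By (G1) it is at most $e^k(1-1/e)^r$. Hence $r\le13k$. □

## 4. Additional properties of total variation

Images are real functions on $\mathbb Z^2$ with period $n\ge2$ in both directions. Their norms and inner products are taken over one period. For points of the closed unit disc, put $d(q,q')=1-q\cdot q'$. Then

$$|q-q'|^2\le2d(q,q'),\qquad d(q,q'')\le2d(q,q')+2d(q',q''). \tag{4.1}$$

Indeed, lift $q,q',q''$ to unit vectors using three different extra coordinates. Then $2d$ is a squared distance.

**Proposition 4.1.** *Let $p,\nu$ be periodic fields with values in the unit disc, and let $g=\nabla^\top p$. Let $U$ be an image with $\nabla U=\omega\nu$, where $\omega\ge0$ is periodic. Let $v=(v_1,\dots,v_j)$ consist of orthonormal images such that, pointwise,*

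$$|e^\perp\cdot\nabla v|\le2\omega\sqrt{d(\nu,e)}\quad\text{for every unit vector }e. \tag{4.2}$$

*Suppose that $0<\mu\le1$ and that, summing over one period,*

$$\sum\omega\le M,\qquad\sum\omega\,d(\nu,p)\le M\mu^4,\qquad1+\|g\|^2\le M\mu^7. \tag{4.3}$$

*Then, for $0<\zeta\le1$, we have $j\le C(\log NM)^C M\mu^{1-\zeta}$ with $C=C(\zeta)$.*

We will cover the image by successively narrower tubes in which $\nu$ is nearly constant, and estimate $j=\sum_x|v(x)|^2$ tube by tube.

Fix $\Lambda=C_0\log(NM)$ with $C_0$ large. In this section, $\lesssim$ hides a factor $C\Lambda^C$ with $C$ depending only on $\zeta$, while $\asymp$ hides absolute constants. Unless otherwise indicated, sums run over lattice points of the plane.

**Smoothing.** For $s\ge1$ and $x\in\mathbb R^2$, let $\eta_s(x)$ be $\exp(-\sqrt{1+|x/s|^2})$ divided by the sum of its lattice translates. Then

$$\eta_s\asymp s^{-2}e^{-|x|/s},\qquad \sum_z\eta_s(x-z)=1,\qquad |\partial^i\eta_s|\le Cs^{-i}\eta_s\quad(i=1,2),$$

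where $\partial$ denotes ordinary derivatives. Write $h_s(x)=\sum_z\eta_s(x-z)h(z)$. If $h\ge0$, then $h_s$ changes by a bounded factor over distances $\mathcal O(s)$.

**A random walk.** Let $e$ be a unit vector and $\tau=e^\perp$. The three coefficients of the stencil $\tau\cdot\nabla$ sum to zero. Taking as base point the vertex $o$ whose coefficient has the largest modulus, we can write

$$\tau\cdot\nabla h(x)=c_e(P-I)h(x+o),\qquad Ph(x)=(1-a)h(x+z_1)+ah(x+z_2).$$

Here $|c_e|\asymp1$, and $z_1,z_2$ are sides of the stencil triangle. The number $a=a(e)\in[0,\frac12]$ is the ratio of the smallest modulus to the largest, so it is Lipschitz in $e$. The mean step is $\bar z=\tau/c_e$. For smooth $h$,

$$|Ph(x)-h(x+\bar z)|+|P^\top h(x)-h(x-\bar z)|\le Ca\sup_{|y-x|\le2}|\partial^2h(y)|. \tag{4.4}$$

**Tubes.** A tube is a rectangle

$$T=\{y:\ |e\cdot(y-x_T)|\le S,\ \ |\tau\cdot(y-x_T)|\le S/\lambda\}.$$

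Dilates are taken about $x_T$, and $T^*=\Lambda T$. Define

$$\omega_T=\omega_{\Lambda S}(x_T),\qquad M_T=\omega_T(\Lambda S)^2/\lambda,\qquad X_T=\lambda^2M_T,$$

$$\Gamma_T=\sum_{T^*}g^2,\qquad E_T=\sum_{T^*}\omega\,d(\nu,p).$$

Fix $\kappa>0$. Call $T$ *admissible* if $1\le S\le n$, $S/\lambda\le n$, $\mu^2\le\lambda\le2$, and

$$\frac{\mu}{(\Lambda S)^2}\le\omega_T\le\kappa,\qquad a(e)\le C\lambda S,\qquad\omega_{\Lambda S}\le C\omega_T\text{ on }T^*,\qquad\sum_{T^*}\omega\,d(\nu,e)\le CX_T. \tag{4.5}$$

The absolute constant is the one produced in Lemma 4.3. In particular, $\sum_{T^*}\omega\le CM_T$.

Associate with $T$ the weight

$$\chi(x_T+z)=\exp\Big(-\sqrt{1+(e\cdot z/S)^2+(\lambda\,\tau\cdot z/S)^2}\Big).$$

By (4.4) and (4.5),

$$|(P-I)\chi|+|(P^\top-I)\chi|\le C(\lambda/S)\chi. \tag{4.6}$$

We will truncate $\chi$ outside $T^*$, and $\eta_s$ outside radius $\Lambda s$. Since $\omega\le M$, $|g|\le4$, and $\mu\ge M^{-1/7}$, each truncation costs at most $(NM)^Ce^{-\Lambda/4}$. For large $C_0$ this is below $\mu^5/2\le\mu^4M_T\le X_T$. We absorb these errors without further comment.

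**Lemma 4.2.** *There is $c_0>0$ such that, for admissible $T$ and $1\le r\le c_0S$,*

$$Y:=\max_{\|z\|_1\le r}\sum_x\chi(x)\,\omega(x)\,d\big(\nu(x),p(x+z)\big)\lesssim\frac rSX_T+\Big(\frac{a^2}{S^2}+\mu^4\Big)M_T+E_T+S\sqrt{\kappa\Gamma_TM_T}.$$

*Proof.* Let a prime denote translation by a maximizing lattice vector $z$. Put $W=U'-U$ and $q=p'-p$. Then

$$q\cdot\nabla W\ge\omega\,d(\nu,p')-\omega\,d(\nu,p)-\omega'd(\nu',p'),\qquad\sum q\cdot\nabla(\chi W)=\sum(g'-g)\chi W. \tag{4.7}$$

For a lattice square $Q$ of side $\asymp S$ meeting $T^*$, the planar Sobolev–Poincaré inequality gives

$$\sum_QW^2\le C\Big(\sum_{CQ}\omega\Big)^2\lesssim S^4\omega_T^2.$$

We can cover $T^*$ by $\lesssim1/\lambda$ such squares. By Cauchy–Schwarz, the last sum in (4.7) is $\lesssim S\sqrt{\kappa\Gamma_TM_T}+\mu^4M_T$.

It remains to bound $q\cdot\mathcal C$, where $\mathcal C=\nabla(\chi W)-\chi(\cdot+o)\nabla W$. Label the stencil vertices $0,1,2$, with $0$ the base point. Then $|e\cdot\mathcal C|\le C\chi S^{-1}\max_i|W_i|$, and

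$$\tau\cdot\mathcal C=c_e\big[((P-I)\chi)_0\,W_1+a(\chi_2-\chi_0)(W_2-W_1)\big].$$

By (4.6), $|\tau\cdot\mathcal C|\le C\chi S^{-1}(\lambda\max_i|W_i|+a|\nabla W|)$.

Fix a shortest lattice path $\pi$ from $0$ to $z$, including its endpoints. At $x$,

$$\max_i|W_i|\le C\sum_{y\in x+\pi}\omega(y),\qquad|\nabla W|\le\omega(x)+\omega(x+z).$$

For $y\in x+\pi$, put $d_y=d(\nu(y),p(x))+d(\nu(y),p(x+z))$. Since $e\cdot q=d(p,e)-d(p',e)$, (4.1) gives

$$|q|\le C\sqrt{d_y},\qquad |e\cdot q|\le C\big(d_y+d(\nu(y),e)\big).$$

Consequently

$$|q\cdot\mathcal C|\le\frac{C\chi}S\sum_{y\in x+\pi}\omega(y)\big(d_y+d(\nu(y),e)+\lambda^2\big)+\frac{Ca\chi}S\sum_{y\in\{x,x+z\}}\omega(y)\sqrt{d_y}.$$

The shifts in $d_y$ have $\ell_1$ norm at most $r$, and $\chi(y)\asymp\chi(x)$. Thus

$$\sum|q\cdot\mathcal C|\le C\frac rS(Y+X_T)+C\frac aS\sqrt{YM_T}.$$

Multiply the inequality in (4.7) by $\chi(\cdot+o)$ and sum. For small $c_0$, the terms containing $Y$ can be absorbed on the left. □

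Now fix the scale ratio $R=(4/c_0)\Lambda^2\mu^{-\zeta/4}$, where we take $c_0\le1$.

**Lemma 4.3.** *Let $T$ be admissible with $S\ge R^2$, and put $S'=S/R$ and $s=\Lambda S'$. The lattice points $x\in T$ with $\mu/s^2\le\omega_s(x)\le\kappa$ can be covered by admissible tubes $T'$ of width parameter $S'$ with the following properties. The sets $T'^*$ lie in $T^*$ and have overlap $\lesssim1$. Moreover, $\sum M_{T'}\lesssim M_T$ and*

$$\sum X_{T'}\lesssim\frac{X_T}R+\Big(\frac{R^2a(e)^2}{S^2}+\mu^4\Big)M_T+E_T+S\sqrt{\kappa\Gamma_TM_T}. \tag{4.8}$$

*Proof.* **Local directions.** For $y\in\mathbb R^2$, choose a unit vector $e_y$ with $e_y\cdot p_s(y)=|p_s(y)|$. Define

$$h^2=d\big(p_s,(\omega\nu)_s/\omega_s\big).$$

By (4.1) and the fact that $d$ is affine in each argument, every unit vector $e'$ satisfies, at $y$,

$$\big(d(p,e')\big)_s+\frac{\big(\omega\,d(\nu,e')\big)_s}{\omega_s}\le C\big(h^2+|e_y-e'|^2\big). \tag{4.9}$$

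Set

$$\beta(y)^2=\min\Big\{1,\ h^2+s|g|_s+\mu^4+\frac{a(e)^2}{S'^2}+\frac{\Lambda^2}{R^2}\big(\lambda^2+|e_y-e|^2\big)\Big\}.$$

Note that

$$\omega_sh^2(y)=\sum_{z,z'}\eta_s(y-z)\,\eta_s(y-z')\,\omega(z)\,d\big(\nu(z),p(z')\big). \tag{4.10}$$

For $|y-y'|\le Cs$, it follows that $h(y')\asymp h(y)$. Also $d(p_s(y'),e_y)\le Ch(y)^2$, so $|e_{y'}-e_y|\le Ch(y)$. Hence $\beta(y')\asymp\beta(y)$.

Given a point $x$ to be covered, put $e'=e_x$ and $\tau'=e'^\perp$. Define $L$ by

$$L\int_{-L}^L\beta(x+ts\tau')^2\,dt=1. \tag{4.11}$$

Then $\frac12\le L\le\mu^{-2}$ and $\int_{-L}^L\beta\,dt\le\sqrt2$. Let $T'$ have center $x$, normal $e'$, width parameter $S'$, and $\lambda'=1/L$. The segment in (4.11) is the axis of $T'^*$.

**Straightness and conservation of mass.** Let $P,\bar z$ now belong to $e'$. We claim that the points $y_i=x+i\bar z$ on this axis satisfy

$$|e_{y_i}-e'|\le C/L,\qquad\omega_s(y_i)\asymp\omega_s(x). \tag{4.12}$$

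This is immediate if $L$ is bounded by an absolute constant, so let $L$ be large. Slow variation and (4.11) give $\beta\le CL^{-1/2}<1$ on the axis. Since $a(\cdot)$ is Lipschitz and $R\le S'$, we have there

$$a(e')\le CS'\big(\beta+|e_y-e'|\big). \tag{4.13}$$

Put $\psi=\tau'\cdot p_s$, so that $\psi(x)=0$. Smoothing $g=\nabla^\top p$ gives

$$(\tau'\cdot\nabla)^\top\psi=g_s-(e'\cdot\nabla)^\top(e'\cdot p_s).$$

When differentiating $p_s$ near $y$, we may subtract the constant $e_y$ from $p$. Also

$$|e'\cdot(p-e_y)|\le d(p,e_y)+|e'-e_y|\,|p-e_y|.$$

By (4.9), within a bounded distance of $y$,

$$|\partial(e'\cdot p_s)|\le\frac Cs\big(h^2+h|e_y-e'|\big),\qquad|\partial^2\psi|\le\frac{Ch}{s^2}.$$

With (4.4) and (4.13), this yields

$$|\psi(y_{i\pm1})-\psi(y_i)|\le\frac Cs\big(\beta(y_i)^2+\beta(y_i)|e_{y_i}-e'|\big).$$

Since $|p_s|\ge1-h^2\ge\frac12$, we have $|e_{y_i}-e'|\le C|\psi(y_i)|$ as long as $e_{y_i}\cdot e'\ge0$. The discrete Gronwall inequality gives $|\psi(y_i)|\le C/L$. The sign condition persists by induction, because consecutive directions differ by at most $CL^{-1/2}$. This proves the first part of (4.12).

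For the second part, put $\varphi=e'\cdot\nabla U_s$. By (4.9), $\omega_s/2\le\varphi\le\omega_s$ at each $y_i$. Difference operators commute, so

$$(\tau'\cdot\nabla)\varphi=(e'\cdot\nabla)(\omega\,\tau'\cdot\nu)_s.$$

Near $y_i$, the right side has modulus at most $Cs^{-1}(\beta+1/L)\omega_s$, and $|\partial^2\varphi|\le C\omega_s/s^2$. Using (4.4) and (4.13) again,

$$|\varphi(y_{i\pm1})-\varphi(y_i)|\le Cs^{-1}\big(\beta(y_i)+1/L\big)\varphi(y_i).$$

These coefficients are small and have bounded sum, which proves (4.12).

**Admissibility.** By (4.12), $\omega_s\asymp\omega_{T'}$ on $T'^*$. Along the axis, $|e_y-e'|\le C(\beta+1/L)$. Thus (4.9) and (4.11) give

$$\sum_{T'^*}\omega\,d(\nu,e')\le Cs^2\omega_{T'}\int_{-L}^L(\beta^2+L^{-2})\,dt\le CX_{T'}.$$

Some $y_i$ has $\beta(y_i)\le C/L$. At that point, (4.12), (4.13), and the definition of $\beta$ show that

$$a(e')\le CS'/L,\qquad\lambda+|e'-e|\le CR/(\Lambda L).$$

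Both bounds are trivial for bounded $L$. The second implies $T'^*\subset CT\subset T^*$ and $S'/\lambda'\le S/\lambda$. So $T'$ is admissible, with constants that do not depend on those in (4.5) for $T$.

**Overlap.** Group the points by dyadic ranges $L\in[L_0,2L_0)$. Within each group, repeatedly select the tube of a point that is not yet covered.

Consider the selected $T'^*$ that contain a given point. From its closest approach to that point, each axis continues for a length at least $sL_0$ in direction $\tau'$ or $-\tau'$. Take two tubes with the same sign, and let $\vartheta$ be the distance between their normals.

If $\vartheta$ exceeds a large multiple of $1/L_0$, the axes remain within $Cs$ of each other over a length $s/\vartheta$. Along that length, $\vartheta\le C(\beta+1/L_0)$, so $\beta\ge c\vartheta$. Then (4.11) gives $\vartheta\le C/L_0$. Hence $\vartheta\le C/L_0$ in all cases.

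For each sign, we may therefore use a common orientation. The centers lie in one $Cs\times CsL_0$ rectangle, and the $cS'\times cS'L_0$ rectangles around them are disjoint. There are at most $C\Lambda^2$ such centers. Since there are $\mathcal O(\Lambda)$ groups, the overlap is $\lesssim1$.

**Summation.** By (4.11) and (4.12),

$$M_{T'}\le C\sum_{T'^*}\omega_s,\qquad X_{T'}\le C\sum_{T'^*}\omega_s\beta^2.$$

Let $\mathcal U=\bigcup T'^*\subset CT$. Then $\sum_{\mathcal U}\omega_s\lesssim M_T$, which proves the mass bound.

Let $Y$ be as in Lemma 4.2 with $r=4\Lambda s\le c_0S$. By (4.10), $\sum_{\mathcal U}\omega_sh^2\lesssim Y+\mu^4M_T$. Since $\omega_s\le C\kappa$ on $\mathcal U$, Cauchy–Schwarz gives

$$\sum_{\mathcal U}\omega_s\,s|g|_s\lesssim S\sqrt{\kappa\Gamma_TM_T}+\mu^4M_T.$$

Finally, $\omega_s|e_y-e|^2\le C\omega_sh^2+C(\omega\,d(\nu,e))_s$, whose sum over $\mathcal U$ is $\lesssim Y+X_T$. The other terms in $\beta^2$ are constant. Lemma 4.2 now yields (4.8). □

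The next lemma combines Bessel's inequality with an optimization over scales, as in the arguments of Hedberg [6] and Rumin [18]. Let $\mathcal B_r$ denote averaging over $x+\{0,\dots,r-1\}^2$.

**Lemma 4.4.** *For admissible $T$ and an integer $1\le r\le S$, there is a function $Z\ge0$ with $\sum_TZ\lesssim\lambda M_T$ such that*

$$|\mathcal B_rv|^2\le C\Big[\frac\lambda{Sr}+\Big(\frac Zr\Big)^{2/3}\Big]. \tag{4.14}$$

*If $r=1$ and $a=a(e)>0$, then also*

$$|v|^2\le C\big[(\lambda/S)^{3/2}a^{-1/2}+a^{-2/7}Z^{6/7}\big]. \tag{4.15}$$

*Proof.* Let $\mathcal A_t=t^{-1}\sum_{0\le i<t}P^i$. Define $Z=\sum_t\mathcal A_t\mathcal B_r|(P-I)v|$, summing over powers of two with $1\le t\le S/\lambda$.

By (4.6), $(P^\top)^i\chi\le C\chi$ for $i\le S/\lambda$. Then (4.2) and (4.5) give

$$\sum_TZ\lesssim\sum\chi\,\omega\sqrt{d(\nu,e)}\lesssim\lambda M_T.$$

Telescoping gives $|\mathcal B_rv|\le|\mathcal A_t\mathcal B_rv|+tZ$. The kernel of $\mathcal A_t\mathcal B_r$ has support of diameter $\mathcal O(n)$. By Bessel's inequality, $|\mathcal A_t\mathcal B_rv|^2$ is at most $C$ times the squared $\ell_2$ norm of this kernel.

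A fixed linear functional increases by one at every step of the walk. So the walk spends at most $Cr$ steps in any square of side $r$, and the squared norm is at most $C/(tr)$. For $r=1$, the kernels of the $P^i$ are binomial distributions with disjoint supports. The squared norm is then at most $Ct^{-2}\sum_{i<t}(1+ai)^{-1/2}$. Hence

$$|\mathcal B_rv|^2\le C\big((tr)^{-1}+t^2Z^2\big),\qquad\text{and for }r=1,\quad|v|^2\le C\big(t^{-3/2}a^{-1/2}+t^2Z^2\big).$$

These bounds extend to all real $t\in(0,S/\lambda]$. For $t\ge1$ we round $t$ down, and for $t<1$ we use $|\mathcal B_rv|^2\le C/r^2$. Minimizing over $t$ proves the lemma. □

*Proof of Proposition 4.1.* The function $M/N+\sup_{s\ge1}\omega_s$ has sum $\lesssim M$ over a period, since only $\mathcal O(\log N)$ dyadic scales matter. Its values lie between $M/N$ and $CM$.

Split the period into $\mathcal O(\log N)$ sets $\Omega$, on each of which this function lies in some interval $(\kappa/2,\kappa]$. Then $|\Omega|\lesssim M/\kappa$. Since $R^4\lesssim\mu^{-\zeta}$, it suffices to prove

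$$\sum_\Omega|v|^2\lesssim R^4M\mu. \tag{4.16}$$

Call $x\in\Omega$ *light at scale* $S$ if $(\Lambda S)^2\omega_{\Lambda S}(x)<\mu$. In that case, $r'^2\omega_{r'}(x)\le C\mu$ and $\omega_{r'}(x)\le\kappa$ for $1\le r'\le S$. By (4.2), $|\nabla v|\le C\omega$. Dyadic telescoping therefore gives, for powers of two $r\le S$,

$$|v(x)-\mathcal B_rv(x)|\le C\sum_{r'\le r\text{ dyadic}}r'\omega_{r'}(x)\lesssim\sqrt{\kappa\mu}. \tag{4.17}$$

Put $\theta=(\kappa\mu^7)^{1/2}$ and $S_0=\max\{1,1/\theta\}$. By (4.3), $S_0\le n$. At a point light at scale $S_0$, take $r\asymp S_0$. Then (4.17) and Bessel's inequality give $|v|^2\lesssim\theta^2+\kappa\mu\lesssim\kappa\mu$. Such points contribute $\lesssim M\mu$.

Cover the remaining points greedily by squares centered at uncovered points, with $S=S_0$ and $\lambda=1$. These are admissible tubes. Their $\Lambda$-dilates have overlap $\lesssim1$, even modulo the period, and $\sum M_T\lesssim M$.

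Apply Lemma 4.3 repeatedly, keeping each point assigned to one tube. A point stops in its current tube in the first of these cases that applies:

- **(i)** $S<R^2$;
- **(ii)** $a(e)^2>\theta S^3$;
- **(iii)** the point is light at scale $S/R$.

Tubes satisfying (i) or (ii) are not refined. Every admissible tube has

$$S\ge\Lambda^{-1}\sqrt{\mu/\kappa}, \tag{4.18}$$

so there are $\mathcal O(1/\zeta)$ generations. Hence, in each generation,

$$\sum M_T\lesssim M,\qquad\sum\Gamma_T\lesssim M\mu^7,\qquad\sum E_T\lesssim M\mu^4.$$

Let $X_i=\sum X_T$ in generation $i$, whose width parameter is $S_i=S_0R^{-i}$. Initially $X_0\lesssim M\theta S_0$. By (4.18), $\mu^4\lesssim\theta S_i$. Refined tubes do not satisfy (ii), so (4.8) and Cauchy–Schwarz give

$$X_{i+1}\lesssim X_i/R+R^2M\theta S_i.$$

It follows that $X_i\lesssim R^3M\theta S_i$.

Fix a generation and write $S=S_i$. In cases (i) and (ii), take $r=1$ in Lemma 4.4. In case (iii), take a power of two $r\in(S/(2R),S/R]$. Let $\langle\cdot\rangle$ denote $\kappa/M$ times the sum over the points that stop in this generation, so that $\langle1\rangle\lesssim1$.

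A tube contains at most $CS^2/\lambda$ lattice points, and $X_T\ge\lambda\mu$. Also $\sum\lambda M_T\le(X_i\sum M_T)^{1/2}$. Therefore

$$\langle\lambda^2\rangle\lesssim R^3\kappa\theta S^3/\mu,\qquad\langle Z\rangle\lesssim R^{3/2}\kappa\sqrt{\theta S}.$$

Use (4.14) in case (i), (4.15) in case (ii), and (4.14) with (4.17) in case (iii). In cases (i) and (iii), $r\ge S/(2R^2)$. Hölder's inequality gives

$$\langle|v|^2\rangle\lesssim R^4\Big[\kappa\mu+\Big(\frac{\kappa\theta}{\mu S}\Big)^{1/2}+\Big(\frac{\kappa^2\theta}S\Big)^{1/3}+\Big(\frac{\kappa^3\theta^2}{\mu^3}\Big)^{1/4}+(\kappa^6\theta^2)^{1/7}\Big].$$

The last two terms equal $\kappa\mu$. By (4.18), $\theta/S\lesssim\kappa\mu^3$, so the second and third are $\lesssim\kappa\mu$. This proves (4.16). □

## 5. Ergodic convergence analysis of BOSVC

Define the Bregman distance from $u^*$ and the corresponding neighborhoods by

$$\mathcal D(u)=\phi(Bu)-\phi(Bu^*)+\langle\nabla H(u^*),u-u^*\rangle\ge0,$$

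$$\mathcal F_k=\{u:\ \|u\|\le D,\ \ \mathcal D(u)\le5D^2/k\}.$$

For $D>0$, these sets are compact and convex, and they have interior points.

**Theorem 5.1.** *Let $\phi$ be convex and $G$-Lipschitz, let $\|A\|\le1$, and let $\|u^*\|\le D$. Put $I=1+\log_+(D^2/(k^2\varepsilon))$. BOSVC uses $\mathcal O(kI)$ products with $A,A^\top$ and $\mathcal O(kI+GD\|B\|/\varepsilon)$ splitting steps. Its error is always at most $\max\{\varepsilon,D^2/k^2\}$. It is at most $\varepsilon$ if*

$$\log\mathcal W\big(2\mathcal F_k/\sqrt{k\varepsilon}\big)\le k. \tag{5.1}$$

*Proof.* The counts follow by summing over $\Delta$. By Lemma 3.2, $F(\hat u)$ never increases, which gives the first error bound.

Let $\varepsilon<D^2/k^2$, and let $\hat u$ be the point that defines $K$. Then

$$\mathcal D(\hat u)+\tfrac12\|A(\hat u-u^*)\|^2=F(\hat u)-F^*\le D^2/k^2.$$

For $u\in K$,

$$\mathcal D(u)\le\mathcal D(\hat u)+\langle A(u^*-\hat u),A(u-\hat u)\rangle\le\frac{2D^2}{k^2}+\frac{2\sqrt2D^2}k.$$

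Thus $K\subset\mathcal F_k$, and (5.1) gives the Wills bound of Lemma 3.3 for every $\Delta\ge\varepsilon$.

Each cycle that starts with error at least $\Delta$ reduces it by $\Delta/8$. Eight cycles therefore take an error of at most $2\Delta$ to one of at most $\Delta$. Induction over $\Delta$ completes the proof. □

**Theorem 5.2.** *Fix $0<\alpha\le1$ and $\zeta>0$. There is $C=C(\alpha,\zeta)$ with the following property. Consider (1.1)–(1.2) for real periodic images with $N=n^2\ge4$ pixels, where $\|A\|\le1$ and $\|f\|\le1$. For $1\le k\le N$, a deterministic method based on BOSVC uses at most $k$ products with $A,A^\top$ and returns $\hat u$ such that*

$$F(\hat u)-F^*\le\varepsilon_k:=C(\log N)^C\,k^{-10/3+\zeta}.$$

*It uses $\mathcal O(k+\sqrt N/\varepsilon_k)$ splitting steps.*

*Proof.* Constants in this proof may depend on $\alpha$ and $\zeta$, and we may assume $\zeta\le1$.

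First we eliminate the mean. Minimizing $H(u+t\mathbf 1)$ over $t$ replaces $A$ and $f$ by their projections orthogonal to $A\mathbf 1$. Forming this projection and recovering $t$ at the end cost two products. The new problem has a solution $u^*$ of mean zero.

From $F(u^*)\le F(0)$ and the Sobolev–Poincaré inequality, we may take $D$ to be an absolute multiple of $1/\alpha$. Also $G=\alpha\sqrt N$ and $\|B\|\le\sqrt8$.

The vector $g=-\nabla H(u^*)/\alpha$ is a subgradient of total variation at $u^*$, and $\|g\|\le1/\alpha$. Hence $g=\nabla^\top p$ with $|p|\le1$, and

$$\mathcal D(u)=\alpha\sum\big(|\nabla u|-p\cdot\nabla u\big).$$

Fix an integer $1\le k_0\le N$. On $\mathcal F_{k_0}$, this sum is at most $C/k_0$. Consequently $\|u\|_{TV}\le\|g\|D+C\le C$ there.

Let $\sigma=\sigma_j(\mathcal F_{k_0})$, which is at most $2D$. Let $E$ attain it, and let $v$ be an orthonormal basis of $E$. Choose measurably a representation

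$$\xi_E=t(u-u'),\qquad t=\|\xi_E\|_{\mathcal F_{k_0}},\qquad u,u'\in\mathcal F_{k_0}.$$

Then $\mathbb Et\le1/\sigma$. Put

$$U=\mathbb E\,t(u+u'),\qquad\omega=\mathbb E\,t\big(|\nabla u|+|\nabla u'|\big).$$

We can write $\nabla U=\omega\nu$ with $|\nu|\le1$, and

$$\sum\omega\le C/\sigma,\qquad\sum\omega\,d(\nu,p)\le C/(\sigma k_0).$$

Every $z\in\mathbb R^2$ satisfies $|e^\perp\cdot z|^2\le2|z|(|z|-e\cdot z)$. By Cauchy–Schwarz,

$$|e^\perp\cdot\nabla v|=\sqrt{\pi/2}\ \mathbb E|e^\perp\cdot\nabla\xi_E|\le\sqrt\pi\,\omega\sqrt{d(\nu,e)}.$$

Proposition 4.1 thus applies with

$$M=C/\sigma,\qquad\mu=\max\big\{(\sigma/(2D))^{1/7},\ k_0^{-1/4}\big\}.$$

Since $\mu^{-\zeta}\le k_0^{\zeta/4}$, it gives

$$\sigma_j(\mathcal F_{k_0})\le\Theta\big(j^{-7/6}+k_0^{-1/4}j^{-1}\big),\qquad\Theta=C(\log N)^Ck_0^{\zeta/2}. \tag{5.2}$$

Here we used $\log(NM)\le C\log N$ when $\sigma\ge N^{-2}$. For smaller $\sigma$, (5.2) is trivial.

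By Proposition 2.1, with $\sigma_*=\Theta k_0^{-7/6}$,

$$\log\mathcal W(\mathcal F_{k_0}/\sigma_*)\le C\log N\sum_{j\le N}\log\Big(1+\Big(\frac{k_0}j\Big)^{7/6}+\frac{k_0^{11/12}}j\Big)\le k_1,$$

where $k_1=\lceil Ck_0\log^2N\rceil\ge k_0$. Since $\mathcal F_{k_1}\subset\mathcal F_{k_0}$, condition (5.1) holds with parameter $k_1$ whenever $\varepsilon\ge4\Theta^2k_0^{-10/3}$. For such $\varepsilon$, Theorem 5.1 uses at most $C_1k_0\log^3N$ products, including the two for the mean.

Take $k_0=\lfloor k/(C_1\log^3N)\rfloor$ and $\varepsilon=\varepsilon_k$, with the constant in $\varepsilon_k$ large enough. If $k_0=0$, the zero image already has error at most $\frac12\le\varepsilon_k$. □

## 6. Lower bounds

A deterministic method is now given $f$, $n$, and the regularizer. It accesses $A$ through at most $k$ products with $A$ or $A^\top$, and all other computation is free. Put $d=2k+4$.

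The next lemma adapts the resisting oracle argument of [14] to a cube. It applies also to anisotropic total variation, in which $|\nabla u(x)|$ is replaced by its $\ell_1$ norm.

**Lemma 6.1.** *Let $g\ne0$ be a subgradient of total variation at $0$, with $8\alpha\|g\|\le1$. Let $J:\mathbb R^d\to\mathbb R^N$ be a linear isometry, and let $\|u_c\|\le1$ and $0<\gamma\le1$. Suppose that*

$$\|u\|_{TV}-\langle g,u\rangle\le\varepsilon_0\quad\text{on }u_c+J[-\gamma,\gamma]^d.$$

*Then every deterministic method has error at least $c\gamma^2/(d\log d)-\alpha\varepsilon_0$ on some instance with $\|A\|,\|f\|\le1$.*

*Proof.* Let $r=k+1$ and $\gamma'=\gamma/\sqrt{2\log(4d)}$. For orthonormal systems $q_1,\dots,q_r$ and $y_1,\dots,y_r$ in $\mathbb R^d$, with $y_{r+1}=0$, set

$$A_0=\frac12\sum_{i=1}^r(y_i-y_{i+1})q_i^\top,\qquad Au=\frac12\Big(A_0J^\top u,\ \frac{\langle g,u\rangle}{\|g\|}\Big),$$

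$$f=\Big(\frac{\gamma'y_1}4,\ \frac{\langle g,u_c\rangle}{2\|g\|}+2\alpha\|g\|\Big).$$

Then $\|A\|,\|f\|\le1$. Up to an additive constant,

$$F(u)=\alpha\big(\|u\|_{TV}-\langle g,u\rangle\big)+\frac{\langle g,u-u_c\rangle^2}{8\|g\|^2}+\frac18\Big\|A_0J^\top u-\frac{\gamma'y_1}2\Big\|^2. \tag{6.1}$$

All three terms are nonnegative.

Fix $y_1$ in advance, and regard the output as query number $r$ to $A$. After query $i$, choose $q_i$ orthogonal to $J^\top u_c$, $J^\top g$, the earlier $q$'s, and all inputs to $A_0$ so far. If $i<r$, choose $y_{i+1}$ orthogonal to the earlier $y$'s and all inputs to $A_0^\top$ so far. The dimension $d$ permits these choices, and each answer depends only on vectors already chosen.

Give each $q_i$ an independent random sign when it is chosen. Each coordinate of the partial sums of the $q_i$ is then a martingale. Its increments are symmetric, and their squares sum to at most 1. The exponential martingale bound and a union bound show that some choice of signs gives $\|\sum q_i\|_\infty\le\sqrt{2\log(4d)}$.

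For these signs, $u_c+\gamma'J\sum q_i$ lies in the cube, and (6.1) is at most $\alpha\varepsilon_0$ there. At the output, the residual in the last term of (6.1) has inner product $-\gamma'/2$ with $\sum y_i$. So that term is at least $\gamma'^2/(32r)$. □

**Theorem 6.2.** *There are absolute constants $\alpha_0,c,C>0$ such that the following holds for $0<\alpha\le\alpha_0$ and $k\ge2$. On some grid with $k\le N\le Ck^3$, every deterministic method using $k$ products has error at least*

$$c\,k^{-10/3}(\log k)^{-3}$$

*on some instance of (1.1)–(1.2) with $\|A\|,\|f\|\le1$. For anisotropic total variation, the same statement holds with the bound $c\,k^{-3}(\log k)^{-1}$.*

*Proof.* **Isotropic case.** Let $\Gamma=C\log d$ with $C$ large, $\ell=2\lceil(d\Gamma^4)^{1/3}\rceil$, and $n=d\ell$. Put $q(i)=\exp(-\Gamma\cos^2(\pi i/\ell))$. Let $t(i)\in[0,1]$ be constant on each of the $d$ intervals $[a\ell,(a+1)\ell)$. For $-n/2<j\le n/2$, define

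$$n\,u(i,j)=\begin{cases}0,&j<0,\\1-t(i)q(i),&j=0,\\1,&j>0.\end{cases}$$

These images have norm at most 1. They form a cube as in Lemma 6.1, with

$$\gamma^2\asymp\ell\,\Gamma^{-1/2}n^{-2}\asymp d^{-7/3}\Gamma^{-11/6}.$$

Let $w_i=1-q(i+1)/q(i)$ and $p(i,0)=(w_i,1)/\sqrt{1+w_i^2}$. For $j\ne0$, let $p(i,j)=(0,\pi_j)$, where $\pi_j$ is affine in $|j|$ with $\pi_{\pm1}=1$ and $\pi_{n/2}=-1$.

Then $|\nabla u|=p\cdot\nabla u$, except at the at most $d$ pixels where $t$ changes. Since $q=e^{-\Gamma}$ at the start of each interval, we may take $\varepsilon_0=2de^{-\Gamma}/n\le e^{-\Gamma}$.

We have $|w_i|\le C\Gamma/\ell$ and $|w_i-w_{i-1}|\le C\Gamma/\ell^2$. Thus $g=\nabla^\top p$ is $\mathcal O(\Gamma^2/\ell^2)$ on rows 0 and 1, and $\mathcal O(1/n)$ elsewhere. Hence

$$\|g\|^2\le C(1+d\Gamma^4/\ell^3)\le C.$$

Lemma 6.1 gives the first bound.

**Anisotropic case.** Let $\ell=1+\lceil\sqrt d\rceil$ and $n=4\ell$. Let $\pi$ be $n$-periodic, equal to $1$ on $[0,\ell]$, equal to $-1$ on $[2\ell,3\ell]$, and affine in between. Let $\psi(0)=0$, and let its forward differences be $1$ on $[0,\ell)$, $-1$ on $[2\ell,3\ell)$, and $0$ on the rest of the period.

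Take $u_c(i,j)=(\psi(i)+\psi(j))/n^2$ and $p(i,j)=(\pi(i),\pi(j))$. Then $\|u_c\|\le1$ and $\|\nabla^\top p\|\le C$. Changing $d$ fixed pixels of $[1,\ell-1]^2$ by at most $\gamma=1/(2n^2)$ preserves the identity $\|\nabla u(x)\|_1=p(x)\cdot\nabla u(x)$. Lemma 6.1 applies with $\varepsilon_0=0$ and $\gamma\asymp1/d$. □

## 7. Conclusion

For isotropic total variation reconstruction of real planar images with a fixed weight, BOSVC attains the convergence exponent $10/3$ in the number of products with $A$ and $A^\top$. The bound loses an arbitrarily small power of $k$ and a power of $\log N$. This compares with the exponent 1 for BOSVS, 2 for gradient sliding, and 3 for methods on $\ell_1$ balls. For small weights, $10/3$ is optimal among deterministic methods.

The improvement comes from the rotational geometry of isotropic total variation, and it is impossible in the anisotropic case. Theorem 5.1 covers complex images, but Proposition 4.1 is proved only for real ones. We leave open the exponent for complex images, and whether the centroids can be replaced by an inexpensive update.
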